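# Bahadur efficiencies of the Epps–Pulley test against alternatives with infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Against several close alternatives, a suitably tuned Epps–Pulley test for normality is more efficient than the classical tests based on the empirical distribution function. We compare the same tests against alternatives with tail index $\alpha<2$, where attained levels can be as small as $\exp(-cn\log n)$. There is a critical value $\beta_c\in(0.47,0.5]$ of the tuning parameter $\beta$ such that the exact Bahadur efficiency of the Epps–Pulley test is $0$ for $\beta<\beta_c$ and $\alpha/2$ for every $\beta\ge\beta_c$. The tests of Cramér–von Mises, Anderson–Darling and Watson have efficiency $\min(\alpha,1)$, and the Kolmogorov–Smirnov test has efficiency $0$. If both tails have index $\alpha$, the Watson–Darling test has efficiency $\alpha/(1+\alpha)$.

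*Keywords:* test for normality; exact Bahadur efficiency; heavy tails; extremal moment problem.

## 1 Introduction

This article determines how many observations the Epps–Pulley test [8] needs, compared with its competitors, to detect a distribution of infinite variance at a small significance level. Let $X,X_1,X_2,\dots$ be i.i.d. with a Lebesgue density, and let $H_0$ be the hypothesis that $X$ is normal. Put $\overline X_n=n^{-1}\sum_{j\le n}X_j$ and $S_n^2=n^{-1}\sum_{j\le n}(X_j-\overline X_n)^2$. Let $\nu_n$ be the empirical distribution of the scaled residuals $(X_j-\overline X_n)/S_n$. The test rejects $H_0$ for large values of $T_{n,\beta}=nT_\beta(\nu_n)$, where

$$
T_\beta(\nu)=\int\big|\widehat\nu(t)-e^{-t^2/2}\big|^2\varphi_\beta(t)\,dt .
$$

Here $\widehat\nu$ is the characteristic function of $\nu$, and $\varphi_\beta$ is the density of $\mathrm N(0,\beta^2)$.

To define the competitors, let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $\xi(x)=\nu((-\infty,x])-\Phi(x)$ and $\bar\xi=\int\xi\,d\Phi$. The tests of Kolmogorov–Smirnov, Watson–Darling, Cramér–von Mises, Watson and Anderson–Darling use, in this order, the values at $\nu_n$ of

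$$
D=\sup|\xi|,\quad G=\sup|\xi-\bar\xi|,\quad \omega^2=\int\xi^2d\Phi,\quad U^2=\omega^2-\bar\xi^{\,2},\quad A^2=\int\frac{\xi^2\,d\Phi}{\Phi(1-\Phi)} .
$$

Milošević, Nikitin and Obradović [11] computed local approximate Bahadur efficiencies of these five tests. Ebner and Henze [6] did so for $T_{n,\beta}$ and found, for instance, that $T_{n,1}$ beats the Cramér–von Mises test at each of six close alternatives. Further local efficiencies are given in [10], and the underlying eigenvalue problem is treated in [7], [5] and [9]. Arcones [1] obtained bounds for the exact slopes of the Kolmogorov–Smirnov and Cramér–von Mises tests at alternatives with finite variance.

Baringhaus and Henze [3] proved consistency of the Epps–Pulley test under a second moment condition, and Csörgő [4] showed that it also holds for infinite variance. We know of no efficiency comparison in that case. The Kullback–Leibler distance from $H_0$ is then infinite, and we will see that most of the above tests have infinite exact slopes, so that slopes cannot rank them.

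The ranking is decided by an extremal problem. Under infinite variance, $\nu_n$ tends to the point mass $\delta_0$. What matters is whether $\delta_0$ maximizes the test functional, and how sharp the maximum is. For the Shapiro–Wilk statistic, it is classical that the least normal sample consists of $n-1$ equal values and one outlier [14]. For $T_\beta$, the answer depends on $\beta$.

All the statistics are invariant under changes of location and scale, so null probabilities $\mathbb P_0$ are computed under $\mathrm N(0,1)$. Section 2 finds the best possible rate of attained levels, and Section 3 reduces the efficiency of a test to the extremal problem. Sections 4 and 5 solve that problem for $T_\beta$ and for its competitors. The efficiencies are collected in Section 6. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Bahadur efficiency at the rate $n\log n$

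Throughout, the alternative is a distribution with a bounded density such that, for some $\alpha\in(0,2)$,

$$
\mathbb P(|X|>x)=x^{-\alpha+o(1)}\quad\text{as }x\to\infty. \tag{2.1}
$$

Examples are the non-normal stable laws and Student's laws with fewer than two degrees of freedom. We call the alternative *two-sided* if $\mathbb P(X>x)$ and $\mathbb P(X<-x)$ both have the form (2.1). Put

$$
\gamma=\frac1\alpha-\frac12 .
$$

**Lemma 2.1.** *Under (2.1), the following hold almost surely.*

*(a) For each $u\in(0,1/\alpha)$, the proportion of $j\le n$ with $|X_j|>n^u$ is $n^{-\alpha u+o(1)}$. For a two-sided alternative, this holds for each tail separately.*

*(b) $S_n=n^{\gamma+o(1)}$, $\overline X_n/S_n\to0$, and $\nu_n\to\delta_0$ weakly.*

*Proof.* The count in (a) is binomial with mean $n^{1-\alpha u+o(1)}$. Chernoff's bound and the Borel–Cantelli lemma give (a) for rational $u$, and monotonicity gives it for all $u$.

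By (a), $\sum_{j\le n}X_j^2\ge n^{2/\alpha-o(1)}$. For $0<p<\alpha$, the strong law gives $\sum X_j^2\le(\sum|X_j|^p)^{2/p}=O(n^{2/p})$. Hence $Q_n:=(n^{-1}\sum X_j^2)^{1/2}=n^{\gamma+o(1)}$. By (a) and the Cauchy–Schwarz inequality, $|\overline X_n|\le n^{\gamma/2}+o(Q_n)=o(Q_n)$. Thus $S_n\sim Q_n$, and (b) follows. ∎

**Lemma 2.2.** *Let $0<h\le1/2$ and $2\le k\le n$. Under $H_0$:*

*(a) the probability that some two intervals of length $h$ together contain at least $k$ scaled residuals is at most $2\cdot3^n(2h)^{k-2}$;*

*(b) the probability that some interval of length $2h$ contains at least $n-1$ scaled residuals is at least $(ch)^n$.*

*Proof.* (a) The scaled residuals are independent of $S_n$, and $\mathbb P_0(S_n\le2)\ge3/4$. At the cost of a factor $4/3$, we may therefore intersect the event with $\{S_n\le2\}$. Then $k$ observations form at most two groups of diameter at most $2h$. The groups can be chosen in at most $3^n$ ways. Given the first member of each group, the other members fall within $2h$ of it independently, each with probability at most $2h$.

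(b) With probability at least $(ch)^n$, we have $|X_j|\le h/2$ for $j<n$ and $\sqrt n\le X_n\le\sqrt n+1$. On this event, $S_n^2\ge(X_n-X_1)^2/(2n)\ge1/4$. ∎

Let $L_n$ be the attained level ($p$-value) of a test, so that $\{L_n\le\varepsilon\}$ has probability at most $\varepsilon$ under every normal law. The next result replaces the inequality of Bahadur and Raghavachari [2], [13]. Its first part uses their change of measure, with a normal law that depends on $n$.

**Theorem 2.3.** *Under (2.1), every sequence of tests of $H_0$ satisfies*

$$
\limsup_{n\to\infty}\frac{-\log L_n}{n\log n}\le\gamma\quad\text{a.s.}
$$

*There is one affine invariant test for which $-\log L_n\sim\gamma n\log n$ a.s. under every such alternative.*

*Proof.* Let $\sigma_n=n^{\gamma+\varepsilon}$ and $B_n=\{\sum X_j^2\le n\sigma_n^2\}$. On $B_n$, the likelihood ratio of the alternative to $\mathrm N(0,\sigma_n^2)$ is at most $(C\sigma_n)^n$. Hence

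$$
\mathbb P\big(B_n\cap\{L_n\le n^{-(\gamma+2\varepsilon)n}\}\big)\le C^nn^{-\varepsilon n}.
$$

This is summable, and almost surely $B_n$ occurs for all large $n$. The bound follows.

Let $R_n$ be the length of the shortest interval that contains at least $n-n/\log n$ scaled residuals, and reject for small $R_n$. By Lemma 2.1, $R_n\le n^{-\gamma+o(1)}$. Lemma 2.2(a) shows that this test attains the bound. ∎

We therefore define the *exact Bahadur efficiency* of a test as the almost sure limit

$$
\operatorname{eff}=\lim_{n\to\infty}\frac{-\log L_n}{\gamma\,n\log n}.
$$

It has the usual meaning. If $\operatorname{eff}>0$, the sample size from which on $L_n\le\varepsilon$ is asymptotic to $\log(1/\varepsilon)/(\gamma\operatorname{eff}\,\log\log(1/\varepsilon))$ as $\varepsilon\to0$. Ratios of efficiencies are thus limits of inverse ratios of sample sizes.

## 3 Attained levels near the maximum of a statistic

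Let $\mathcal M$ be the set of distributions with mean $0$ and variance at most $1$. It is weakly compact and contains $\nu_n$ and $\delta_0$. Given $\nu\in\mathcal M$, we write $Y,Y'$ for independent variables with law $\nu$.

All six functionals of Section 1 are continuous on $\mathcal M$. For $D$ and $G$, note that $\sup\xi$ and $\inf\xi$ are Lipschitz in the Lévy metric. For the integrals, use dominated convergence, together with $|\xi(x)|\le\min(1,x^{-2})$ and $\varphi/(\Phi(1-\Phi))\le C(1+|x|)$.

For a continuous functional $T$ on $\mathcal M$, put $d(\nu)=T(\delta_0)-T(\nu)$. We consider the following conditions, in which $\kappa>0$.

- **(C1)** We have $d\ge0$ on $\mathcal M$. Each zero $\nu_0$ of $d$ has at most two support points. Each of these lies in an open interval $I$ such that $d(\nu)\ge c\,\mathbb E\big[|Y-Y'|^\kappa\mathbf 1\{Y,Y'\in I\}\big]$ for all $\nu\in\mathcal M$ near $\nu_0$.
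- **(C2)** If an interval of length $2h$ has $\nu$-mass at least $1-\eta$, then $d(\nu)\le C(h^\kappa+\eta)$.
- **(C3)** We have $d(\nu)\le C\,\mathbb E\min(|Y-Y'|^\kappa,1)$ on $\mathcal M$.

Clearly, (C3) implies (C2).

**Theorem 3.1.** *Consider the test that rejects for large values of $T(\nu_n)$.*

*(a) If $d(\nu^*)<0$ for a two-point law $\nu^*\in\mathcal M$ of variance $1$, then $-\log L_n=O(n)$ a.s. under (2.1), and so $\operatorname{eff}=0$.*

*(b) If (C1) and (C2) hold, then for $0<\theta<1$,*

$$
\log\mathbb P_0\big(d(\nu_n)\le n^{-\theta}\big)\sim-\frac\theta\kappa\,n\log n .
$$

*Consequently, if $d(\nu_n)=n^{-\theta+o(1)}$ a.s. under the alternative, then $\operatorname{eff}=\theta/(\kappa\gamma)$.*

*(c) If (C1) and (C3) hold, then $\operatorname{eff}=\min(\alpha/\kappa,1)$ under (2.1).*

*Proof.* (a) Choose a sequence $y_1,y_2,\dots$ of atoms of $\nu^*$ whose empirical laws tend to $\nu^*$. The event $\{\max_{j\le n}|X_j-y_j|\le\varepsilon\}$ has null probability at least $c^n$. For small $\varepsilon$ and large $n$, it implies $d(\nu_n)<d(\nu^*)/2$. Under the alternative $d(\nu_n)\to0$, so eventually $L_n\ge c^n$.

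(b) For the lower bound, use (C2) and Lemma 2.2(b), with $h$ a small multiple of $n^{-\theta/\kappa}$.

For the upper bound, fix $\varepsilon\in(0,1)$ and a zero $\nu_0$ of $d$. For $\nu$ near $\nu_0$, the intervals $I$ in (C1) have total mass above $1-\varepsilon/2$, and each satisfies $\nu(I)\ge\nu_0(I)/2$. If also $d(\nu)\le n^{-\theta}$, each $I$ contains a point $y$ with $\int_I|y'-y|^\kappa\nu(dy')\le Cn^{-\theta}$. By Markov's inequality, two intervals of length $C_\varepsilon n^{-\theta/\kappa}$ then have total mass at least $1-\varepsilon$.

Finitely many such neighbourhoods cover the compact set of zeros, and $d$ is bounded away from $0$ outside them. For large $n$, Lemma 2.2(a) therefore bounds the probability by $C^nn^{-(\theta/\kappa)((1-\varepsilon)n-2)}$. Let $\varepsilon\to0$. The assertion on $\operatorname{eff}$ follows by monotonicity in $\theta$.

(c) Put $\theta=\gamma\min(\alpha,\kappa)\le1-\alpha/2$, and note that

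$$
\max_{0\le u\le\gamma}\{-\alpha u+\kappa(u-\gamma)\}=-\theta. \tag{3.1}
$$

By (C3), $d(\nu_n)\le Cn^{-1}\sum_j\min(|X_j/S_n|^\kappa,1)$. Split this sum according to the position of $|X_j|$ among the points $n^{i\gamma/m}$, $i=1,\dots,m$. By Lemma 2.1 and (3.1), each part contributes at most $n^{-\theta+\kappa\gamma/m+o(1)}$. Since $m$ is arbitrary, $d(\nu_n)\le n^{-\theta+o(1)}$.

Conversely, let $0<u<u'<\gamma$. A proportion $n^{-\alpha u+o(1)}$ of all pairs $(j,k)$ satisfy $|X_j|\le n^u/2$ and $n^u<|X_k|\le n^{u'}$. The corresponding scaled residuals tend to $0$ uniformly and differ by at least $n^u/(2S_n)$. Condition (C1) at $\nu_0=\delta_0$ yields $d(\nu_n)\ge n^{-\alpha u+\kappa(u-\gamma)+o(1)}$. By (3.1), $d(\nu_n)=n^{-\theta+o(1)}$, and (b) applies. ∎

## 4 The maximum of $T_{n,\beta}/n$

Put

$$
\tau=\frac{\beta^2}{1+\beta^2},\qquad a=\sqrt{1-\tau},\qquad g(x)=1-e^{-x^2/2},\qquad \zeta(x)=\frac{g(x)}x .
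$$

For $T=T_\beta$, evaluating the Gaussian integrals gives

$$
d(\nu)=\mathbb E\,g\big(\beta(Y-Y')\big)-2a\,\mathbb E\,g\big(\sqrt\tau\,Y\big). \tag{4.1}
$$

We first reduce the extremal problem to two-point laws.

**Lemma 4.1.** *If $\beta^2\le2$, every maximizer of $T_\beta$ on $\mathcal M$ has at most two support points.*

*Proof.* Let $\nu$ be a maximizer. We begin by showing that

$$
\frac{\partial}{\partial\beta}T_\beta(\nu)>0. \tag{4.2}
$$

Put $q(t)=|\widehat\nu(t)-e^{-t^2/2}|^2$. Since $|\widehat\nu|\le1$, $|1-\widehat\nu(t)|\le t^2/2$, and $xe^{-x/2}\le1-e^{-x}$ for $x\ge0$, we have

$$
q(t)=g(t)^2+e^{-t^2/2}|1-\widehat\nu(t)|^2-g(t)\big(1-|\widehat\nu(t)|^2\big)\le2g(t)^2 .
$$

Let $N$ be standard normal. Maximality gives $\mathbb Eq(\beta N)\ge T_\beta(\delta_0)=\mathbb Eg(\beta N)^2$. With $m(t)=1-2(2-t^2)_+$, it follows that

$$
\beta\frac{\partial}{\partial\beta}T_\beta(\nu)=\mathbb Eq(\beta N)+\mathbb E\big[(N^2-2)q(\beta N)\big]\ge\mathbb E\big[m(N)g(\beta N)^2\big].
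$$

On $(0,\infty)$, the function $m$ changes sign once, from negative to positive, and $g(\beta t)/g(\sqrt2\,t)$ is nondecreasing. So it suffices to check that the last expectation is positive for $\beta=\sqrt2$. There it equals

$$
1-\frac2{\sqrt3}+\frac1{\sqrt5}-2(J_1-2J_3+J_5),
$$

where

$$
J_k=\mathbb E\big[(2-N^2)_+e^{-(k-1)N^2/2}\big]=\frac{(2k-1)\operatorname{erf}\sqrt k}{k^{3/2}}+\frac{2e^{-k}}{k\sqrt\pi}.
$$

To four decimals, $J_1=1.2578$, $J_3=0.9672$ and $J_5=0.8052$. The expectation thus exceeds $0.03$, which proves (4.2).

Suppose that $\nu$ has at least three support points. Then $1,y,y^2$ are linearly independent in $L^2(\nu|_{[-K,K]})$ for large $K$. Hence there is a bounded $h$ with $\mathbb Eh(Y)=\mathbb EY^2h(Y)=0$ and $\mathbb EYh(Y)=1$. For small $|\varepsilon|$, let $\nu^\varepsilon$ be the image of $(1+\varepsilon h)\nu$ under $y\mapsto(y-\varepsilon)/\sqrt{1-\varepsilon^2}$. Then $\nu^\varepsilon\in\mathcal M$. With $\chi(t)=\mathbb E[h(Y)e^{itY}]$ and $\beta_\varepsilon=\beta/\sqrt{1-\varepsilon^2}$, a substitution gives

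$$
T_\beta(\nu^\varepsilon)=\int\big|\widehat\nu(t)+\varepsilon\chi(t)-e^{i\varepsilon t-(1-\varepsilon^2)t^2/2}\big|^2\varphi_{\beta_\varepsilon}(t)\,dt .
$$

The exponential equals $(1+i\varepsilon t)e^{-t^2/2}+O(|\varepsilon|^3)$ uniformly in $t$, because the terms of order $\varepsilon^2$ cancel. By the parallelogram law,

$$
\frac{T_\beta(\nu^\varepsilon)+T_\beta(\nu^{-\varepsilon})}2\ge T_{\beta_\varepsilon}(\nu)+O(|\varepsilon|^3)=T_\beta(\nu)+\frac{\beta\varepsilon^2}2\frac{\partial}{\partial\beta}T_\beta(\nu)+O(|\varepsilon|^3).
$$

In view of (4.2), this contradicts maximality. ∎

Up to reflection, a two-point law in $\mathcal M$ has atoms $x/\sqrt\tau$ and $-y/\sqrt\tau$, where $0<y\le x$. Its variance is $xy/\tau\le1$, and (4.1) becomes

$$
d(\nu)=\frac{2xy}{(x+y)^2}\Big[g\Big(\frac{x+y}a\Big)-a(x+y)\big(\zeta(x)+\zeta(y)\big)\Big]. \tag{4.3}
$$

For variance $1$, write $x=\sqrt s$ and $y=\tau/\sqrt s$ with $s\ge\tau$, and put

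$$
\rho=\frac\tau s,\qquad z=\frac{(s+\tau)^2}{2s(1-\tau)} .
$$

Then $-d(\nu)$ has the sign of

$$
\Lambda(s,\tau)=\log\frac{a(x+y)(\zeta(x)+\zeta(y))}{g((x+y)/a)}=\log\frac{a(1+\rho)\big(1-e^{-s/2}+\rho^{-1}(1-e^{-\rho\tau/2})\big)}{1-e^{-z}}. \tag{4.4}
$$

**Lemma 4.2.**

*(a) If $0<\tau\le2/3$ and $\tau\le s\le6$, then $\Lambda(s,\tau)<0$.*

*(b) If $s\ge6$, then $\Lambda(s,\cdot)$ is strictly concave on $(0,2/3]$, and $\Lambda(s,0+)=0$.*

*(c) $\Lambda(10,2/11)>0$, and $\Lambda(s,1/5)<0$ for all $s\ge6$.*

*Proof.* (a) Put $k=1+(s+\rho)/2$. Then $z=s/2+k\tau/(1-\tau)$, so $e^{-z}\le e^{-s/2}(1-\tau)^k$. The numerator in (4.4) is at most $a(1+\rho)(1-e^{-s/2}+\tau/2)$. Since $a(1+\tau/2)\le1-3\tau^2/8$, this is at most

$$
(1-e^{-s/2})\Big(1+\rho-\frac{3\tau^2}8\Big)+e^{-s/2}\,\frac{a(1+\rho)\tau}2 .
$$

It therefore suffices to prove

$$
\frac{1-(1-\tau)^k}\tau>\frac{a(1+\rho)}2+\frac{e^{s/2}-1}s\Big(1-\frac{3s\tau}8\Big). \tag{4.5}
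$$

By convexity, $(e^{s/2}-1)/s$ is at most $1/2+0.18s$ on $(0,2]$ and at most $(1+s)/2$ on $(0,6]$.

If $k\le2$, then $s\le2$, and Bernoulli's inequality shows that the left side of (4.5) is at least $k-(k-1)\tau$. Twice the difference of the two sides is then at least

$$
(1-a)(1-a\rho)+(a^2-0.36)s .
$$

This is positive if $a\ge0.6$. Otherwise it is at least $0.16-2(0.36-1/3)>0$.

If $k>2$, then $s>1$ and $\rho\le2/3$. The left side of (4.5) exceeds $1$, which settles the case $3s\tau\ge8$. In the remaining case, bound the left side below by $k-k(k-1)\tau/2$ and use $a\le1-\tau/2$. The difference of the two sides is at least

$$
\frac\tau{16}\big(4+s^2-s-4\tau-2\rho^2\big)>0 .
$$

(b) The limit is immediate from (4.4). The function $\zeta(y)=\int_0^1g'(ty)\,dt$ is concave on $[0,\sqrt3]$. Hence $\log(x+y)$ and $\log(\zeta(x)+\zeta(y))$ are concave in $\tau$. With $B=1/(1-\tau)$ and primes denoting derivatives in $\tau$,

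$$
(\log a)''=-\tfrac12B^2,\qquad 0<(\log z)'\le\tfrac43B,\qquad(\log z)''\ge\tfrac{17}{18}B^2 .
$$

The first two derivatives of $\log(1-e^{-z})$ with respect to $\log z$ are $\ell=z/(e^z-1)$ and $-\ell(z+\ell-1)$. Since $z\ge3$, we have $\ell<0.16$, and so

$$
\frac{\Lambda''}{B^2}\le-\frac12+\ell\Big[\frac{16}9(z+\ell-1)-\frac{17}{18}\Big]\le-\frac12+\frac{16}9\cdot\frac{z(z-1.37)}{e^z-1}.
$$

The last term decreases on $[3,\infty)$ and is less than $0.46$ at $z=3$.

(c) At $(10,2/11)$, the numerator in (4.4) exceeds $0.9984$ and the denominator is less than $0.9983$.

For $\tau=1/5$, we have $a=2/\sqrt5$ and $z\ge5s/8+1/4$. The numerator is at most $1.1a(1+\rho)-ae^{-s/2}$. Hence $s$ times the denominator minus $s$ times the numerator is at least

$$
0.016s-0.197+se^{-s/2}\big(a-e^{-1/4-s/8}\big).
$$

The function $se^{-s/2}$ is convex on $[4,\infty)$, and we use its tangents at $8$ and $10$. For $6\le s\le8$, the expression is at least $0.016s-0.197+0.52e^{-4}(32-3s)>0.007$. For $s\ge8$, it is at least $0.016s-0.197+0.59e^{-5}(50-4s)>0.001$. ∎

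We can now define the critical tuning parameter:

$$
\tau_c=\sup\big\{\tau\in(0,2/3]:\ \Lambda(s,\tau)\ge0\text{ for some }s\ge6\big\},\qquad\beta_c=\sqrt{\frac{\tau_c}{1-\tau_c}} . \tag{4.6}
$$

By Lemma 4.2, $2/11\le\tau_c\le1/5$, that is, $\sqrt2/3\le\beta_c\le1/2$. Numerical evaluation of (4.4) suggests $\beta_c\approx0.477$, but this value is not used below.

**Theorem 4.3.**

*(a) If $\beta<\beta_c$, some two-point law $\nu\in\mathcal M$ of variance $1$ satisfies $T_\beta(\nu)>T_\beta(\delta_0)$.*

*(b) If $\beta\ge\beta_c$, then*

$$
\max_{\nu\in\mathcal M}T_\beta(\nu)=T_\beta(\delta_0)=1-\frac2{\sqrt{1+\beta^2}}+\frac1{\sqrt{1+2\beta^2}},
$$

*and $\delta_0$ is the only maximizer if $\beta>\beta_c$.*

*(c) If $\beta\ge\beta_c$, then $T_\beta$ satisfies (C1) and (C3) with $\kappa=2$.*

*Proof.* Part (a) follows from (4.6) and Lemma 4.2(b).

(b) First let $\tau_c\le\tau\le2/3$. By (4.6) and continuity, $\Lambda(s,\tau)\le0$ for all $s\ge6$, strictly so if $\tau>\tau_c$. By Lemma 4.1, a maximizer $\nu\ne\delta_0$ is a two-point law. Its bracket in (4.3) is nonpositive, and it stays so when $a$ is raised to $\sqrt{1-xy}$. Thus $\Lambda(x^2,xy)\ge0$, and Lemma 4.2(a) gives $s:=x^2>6$.

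Nonpositivity of the bracket can be written as

$$
\zeta\big((x+y)/a\big)\le a^2\big(\zeta(x)+\zeta(y)\big).
$$

The derivative $\zeta'(t)$ has the sign of $1+t^2-e^{t^2/2}$, so $\zeta$ increases on $[0,1]$ and decreases on $[2,\infty)$. If $xy<\tau$, raising $y$ to $\tau/x$ would therefore give $\Lambda(s,\tau)>0$, which is impossible. Hence $xy=\tau$ and $\Lambda(s,\tau)=0$. It follows that $\tau=\tau_c$ and $d(\nu)=0$.

For $\tau\ge2/3$, both $\tau\sqrt{1-\tau}$ and $g(\sqrt\tau\,y)/\tau$ are nonincreasing in $\tau$. So (4.1) is nondecreasing in $\beta$ on $[\sqrt2,\infty)$, and the assertion extends to these $\beta$.

(c) Condition (C3) is clear from (4.1), and the zeros of $d$ were described in the proof of (b). Put

$$
w_\nu(y)=\mathbb Ee^{-\beta^2(y-Y)^2/2}-ae^{-\tau y^2/2}.
$$

Expanding the square in $T_\beta$ gives

$$
T_\beta(\mu)\ge T_\beta(\nu)+2\int w_\nu\,d(\mu-\nu). \tag{4.7}
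$$

With $j(u)=(u-1)e^{-u/2}$, which lies in $[-1,1]$ for $u\ge0$, we have

$$
\beta^{-2}w_\nu''(y)=\mathbb E\,j\big(\beta^2(y-Y)^2\big)-a^3j(\tau y^2).
$$

We claim that this is negative when $\nu$ is a zero of $d$ and $y$ is one of its atoms. For $\delta_0$, the value is $a^3-1$. For any other zero, $\tau=\tau_c$ and $s>6$, so $a^3<3/4$ and the lighter atom has mass $p=\tau/(s+\tau)<1/30$. At the heavier atom, the value is at most $-1+2p+a^3<0$. At the lighter atom, it is $-p+(1-p)j(2z)-a^3j(s)$. This is at most $-p$, because $2z\ge s/a^2$ and $u^{3/2}j(u)$ is positive and decreasing on $[6,\infty)$.

By continuity, $w_\nu''\le-c$ on an open interval $I$ around the atom, for all $\nu$ near the zero. Let $\mu$ arise from $\nu$ by moving the mass in $I$ to its barycentre $b$. Then $\mu\in\mathcal M$, so $d(\mu)\ge0$, and (4.7) yields

$$
d(\nu)\ge T_\beta(\mu)-T_\beta(\nu)\ge c\int_I(y-b)^2\nu(dy)\ge\frac c2\,\mathbb E\big[(Y-Y')^2\mathbf 1\{Y,Y'\in I\}\big].
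$$

This is (C1). ∎

## 5 Statistics based on the empirical distribution function

**Theorem 5.1.** *The functionals $\omega^2$, $A^2$ and $U^2$ have the unique maximizer $\delta_0$ on $\mathcal M$. They satisfy (C1) and (C3) with $\kappa=1$.*

*Proof.* Put $H=\Phi-1/2$. Write $\xi(x)^2=\mathbb E[(\mathbf 1\{Y\le x\}-\Phi(x))(\mathbf 1\{Y'\le x\}-\Phi(x))]$ and integrate. For both $\omega^2$ and $A^2$, this gives

$$
d(\nu)=\mathbb E\big[f(\max(Y,Y'))+f(-\min(Y,Y'))\big], \tag{5.1}
$$

where $f=(H-H^2)/2$ for $\omega^2$, and $f=\log(2\Phi)$ for $A^2$. In the first case,

$$
d(\nu)=\tfrac12\mathbb E|H(Y)-H(Y')|-\mathbb EH(Y)^2. \tag{5.2}
$$

In the second, $f$ is concave on $\mathbb R$, so $f(z)+f(-y)\le2f((z-y)/2)\le C\min(z-y,1)$ for $y\le z$. Thus (C3) holds in both cases.

For $U^2$, one adds $(\mathbb EH(Y))^2$ to (5.2). The result lies between (5.2) and $\frac12\mathbb E|H(Y)-H(Y')|$. It therefore remains to bound (5.1) from below.

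*Step 1: properties of $f$.* Put $r(y)=H(y)^2/(2y^2)$ with $r(0)=1/(4\pi)$ for $\omega^2$, and $r\equiv1/\pi$ for $A^2$. On $[0,\infty)$, the function $f$ is increasing and concave with $f(0)=0$, the function $r$ is nonincreasing, and $y^2r(y)$ is nondecreasing. We claim that for some $\lambda<1$ and all $y\ge0$,

$$
f(y)+f(-y)\ge-2y^2r(y), \tag{5.3}
$$

$$
r(0)\le\lambda\big(f(9/4)-f(1/4)\big), \tag{5.4}
$$

$$
\big(r(0)+r(y)\big)\frac y{\sqrt{1+y^2}}\le\lambda f(y). \tag{5.5}
$$

For $\omega^2$, (5.3) is an identity. For $A^2$, it is Pólya's inequality $4H(y)^2\le1-e^{-2y^2/\pi}$, see [12]. The difference in (5.4) exceeds $0.0804>1/(4\pi)$ for $\omega^2$, and $0.5>1/\pi$ for $A^2$.

For (5.5), put $u=2H(y)$ and $v=u^2/y^2$. The function $u-y/\sqrt{\pi/2+y^2}$ vanishes at $0$ and at $\infty$. Its derivative has the sign of $3\log(1+2y^2/\pi)-y^2$, which changes once, from positive to negative. So the function is nonnegative, and $(u,v)$ lies in the compact set

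$$
0\le u\le1,\qquad\tfrac2\pi(1-u^2)\le v\le\tfrac2\pi .
$$

We have $y/\sqrt{1+y^2}=u/\sqrt{v+u^2}$ and $\log(1+u)\ge2u/(2+u)$. It thus suffices to prove, on this set, the strict inequalities

$$
(2-u)\sqrt{v+u^2}>\frac2\pi+v\quad\text{for }\omega^2,\qquad\pi\sqrt{v+u^2}>2+u\quad\text{for }A^2 .
$$

The second holds because the quadratic $2\pi+(\pi^2-2\pi)u^2-(2+u)^2$ is positive on $\mathbb R$. By concavity in $v$, the first needs checking only at the two endpoints. At $v=2/\pi$, its left side decreases in $u$ to $\sqrt{1+2/\pi}>4/\pi$. At $v=\frac2\pi(1-u^2)$, the difference of its sides is at least $(2-u)\sqrt{2/\pi}-\frac2\pi(2-u^2)$, which is again a positive quadratic.

*Step 2: a pointwise inequality.* Put

$$
k(y,z)=r(y)\Big[\frac{(1+yz)^2}{1+y^2}-1\Big].
$$

For $\nu\in\mathcal M$, we have $\mathbb Ek(y,Y')\le0$ for every $y$. Let $\tilde f$ be the odd function that equals $f$ on $[0,\infty)$. We show that for $y\le z$,

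$$
f(z)+f(-y)+k(y,z)+k(z,y)\ge(1-\lambda)\big(\tilde f(z)-\tilde f(y)\big). \tag{5.6}
$$

If $y\le0\le z$, write $y=-\tan t_1$ and $z=\tan t_2$ with $t_1,t_2\in[0,\pi/2)$. Then $(1+yz)^2=(1+y^2)(1+z^2)\cos^2(t_1+t_2)$, and hence

$$
k(y,z)+k(z,y)\ge-\big(r(y)+r(z)\big)\sin^2(t_1+t_2)\ge-\big(r(y)+r(z)\big)(\sin t_1+\sin t_2).
$$

By (5.5), this is at least $-\lambda(f(-y)+f(z))$, which gives (5.6).

By the symmetry $(y,z)\mapsto(-z,-y)$, only the case $0<y\le z$ remains. With $h=z-y$,

$$
k(y,z)\ge r(y)(y^2+2yh),\qquad k(z,y)=r(z)\Big(y^2-\frac{h^2}{1+z^2}\Big).
$$

Moreover, $r(y)\ge r(z)\ge r(y)y^2/z^2\ge r(y)(1-2h/z)$. Together with (5.3), this bounds the left side of (5.6) below by

$$
f(z)-f(y)+r(y)h^2\Big(\frac{2y}z-\frac1{1+z^2}\Big).
$$

If $y\ge1/4$, the last term is nonnegative. If $y<1/4$, it is at least $-r(0)\min(h/2,1)$. By (5.4) and the concavity of $f$, this is at least $-\lambda(f(z)-f(y))$. So (5.6) holds in all cases.

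Taking expectations in (5.6) gives

$$
d(\nu)\ge(1-\lambda)\,\mathbb E|\tilde f(Y)-\tilde f(Y')| .
$$

Since $\tilde f'$ is positive and continuous, $\delta_0$ is the only zero of $d$, and (C1) holds. ∎

The Watson–Darling statistic needs a separate argument, because its behaviour under the alternative is different.

**Theorem 5.2.** *The functional $G$ satisfies (C1) and (C2) with $\kappa=1$. Under a two-sided alternative, $d(\nu_n)=n^{-\gamma\alpha/(1+\alpha)+o(1)}$ a.s.*

*Proof.* Let $V_x=\Phi(x)-\Phi(Y)+\mathbf 1\{Y>x\}$, which is the fractional part of $\Phi(x)-\Phi(Y)$. Then $\xi(x)-\bar\xi=\frac12-\mathbb EV_x$ and $G(\delta_0)=\frac12$. Thus

$$
d(\nu)=\inf_x\min(\mathbb EV_x,\,1-\mathbb EV_x).
$$

Let $\|\cdot\|$ denote the distance to the nearest integer. Both $V_x$ and $1-V_x$ are at least $\|\Phi(x)-\Phi(Y)\|$. The triangle inequality gives $d(\nu)\ge\frac12\mathbb E\|\Phi(Y)-\Phi(Y')\|$, which implies (C1). Taking for $x$ the right endpoint of the interval in (C2) gives $d(\nu)\le h+\eta$.

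Now put $u=\gamma/(1+\alpha)$, $h=n^u/S_n=n^{-\alpha u+o(1)}$ and $b_n=-\overline X_n/S_n$. Lemma 2.1 and (C2), applied to $[b_n-h,b_n+h]$, show that $d(\nu_n)\le n^{-\alpha u+o(1)}$.

For the converse, fix $u'\in(u,\gamma)$, let $n$ be large, and distinguish two cases.

If $|x-b_n|>h$, consider the observations with $|X_j|\le n^u/2$. They make up at least half of the sample, and their scaled residuals $Y$ satisfy $\|\Phi(x)-\Phi(Y)\|\ge h/10$.

If $|x-b_n|\le h$, the observations in $(n^u,n^{u'}]$ have $V_x\ge1/2$, and those in $[-n^{u'},-n^u)$ have $1-V_x\ge1/2$. Each group makes up a proportion $n^{-\alpha u+o(1)}$ of the sample.

Hence $\min(\mathbb EV_x,1-\mathbb EV_x)\ge n^{-\alpha u+o(1)}$ uniformly in $x$. ∎

## 6 Efficiencies

**Theorem 6.1.** *Let $X$ have a bounded density and satisfy (2.1), and let $\beta_c$ be given by (4.6). Then the exact Bahadur efficiencies exist and are those of Table 1.*

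| Test | Tail index $\alpha\in(0,2)$ | Cauchy law |
|---|---|---|
| Epps–Pulley, $\beta<\beta_c$ | $0$ | $0$ |
| Epps–Pulley, $\beta\ge\beta_c$ | $\alpha/2$ | $1/2$ |
| Cramér–von Mises | $\min(\alpha,1)$ | $1$ |
| Anderson–Darling | $\min(\alpha,1)$ | $1$ |
| Watson | $\min(\alpha,1)$ | $1$ |
| Watson–Darling (two-sided alternatives) | $\alpha/(1+\alpha)$ | $1/2$ |
| Kolmogorov–Smirnov | $0$ | $0$ |

*Table 1: Exact Bahadur efficiencies relative to the optimal rate of Theorem 2.3.*

*Proof.* Combine Theorem 3.1 with Theorems 4.3, 5.1 and 5.2. This covers all tests except that of Kolmogorov–Smirnov. For that test, let $\nu^*$ put mass $25/26$ at $-1/5$ and mass $1/26$ at $5$. This law has mean $0$ and variance $1$, and

$$
D(\nu^*)\ge\frac{25}{26}-\Phi(-1/5)>0.54>\frac12=D(\delta_0).
$$

So Theorem 3.1(a) applies. ∎

Among the eight tuning parameters tabulated in [6], the value $\beta=0.25$ has efficiency $0$, and the other seven all have efficiency $\alpha/2$. The advantage of the Epps–Pulley test at close alternatives is thus reversed under heavy tails. For every $\beta$ and every $\alpha<2$, it is less efficient than the tests of Cramér–von Mises, Anderson–Darling and Watson, and these three are optimal among all tests if $1\le\alpha<2$. Against the Cauchy law, even the best tuned Epps–Pulley test asymptotically needs twice as many observations as they do.

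These statements concern levels tending to zero. The term $n\log n$ dominates the neglected terms only slowly, so Table 1 need not reflect power at conventional levels in small samples.
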